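# Sharp exponents for nonmonotone predetermined step sizes on weakly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study steepest descent with predetermined positive step sizes in Hilbert space. The objective is bounded from below, has an $L$-Lipschitz gradient, and becomes convex when $\frac\mu2\|x\|^2$ is added, where $0<\mu\le L$. Let $\kappa=L/\mu$ and $\tau=\log_{1+\sqrt2}2=0.7864\ldots$. The supremum of the mean step sizes for which the gradients tend to zero on this whole class lies between $\kappa^{1-\tau}/(6L)$ and $C_\varepsilon\kappa^{1-\tau+\varepsilon}/L$, for every $\varepsilon>0$. The same exponent governs the rate. Within $N\ge9\kappa^\tau$ steps, a periodic rule finds a point whose squared gradient norm is at most $24L^\tau\mu^{1-\tau}(f(x_0)-\inf f)/N$. No positive predetermined rule improves this guarantee by more than a factor $O_\varepsilon(\kappa^\varepsilon)$. Even for $\mu=L$ the mean step size can exceed $2.13/L$, and for rules of period two its supremum is then exactly $(1+\sqrt5/2)/L$.

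**Keywords:** step size rule, nonmonotone, weakly convex function, lower bound.

## 1. Steepest descent with predetermined steps

Let $X$ be a real Hilbert space and $0<\mu\le L$. We denote by $\mathcal F(L,\mu)$ the class of Fréchet-differentiable functions $f:X\to\mathbb R$, with $X$ arbitrary, such that $f$ is bounded from below, $\nabla f$ is $L$-Lipschitz, and $f+\frac\mu2\|\cdot\|^2$ is convex. For $\mu=L$ the last condition holds automatically. We consider the iteration

$$x_k=x_{k-1}-\alpha_k\nabla f(x_{k-1}),\qquad k=1,2,\ldots,\tag{1}$$

where the step sizes $\alpha_k>0$ may depend on $L$ and $\mu$, but not on $f$ or $x_0$. We write

$$\kappa=\frac L\mu,\qquad \Delta=f(x_0)-\inf f,\qquad \tau=\frac{\ln2}{\ln(1+\sqrt2)}.$$

A sequence of step sizes is **admissible** if $\nabla f(x_k)\to0$ for all $f\in\mathcal F(L,\mu)$ and all $x_0$. Its **mean** is $\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\alpha_k$. Let $A(\kappa)/L$ be the supremum of the means of admissible sequences. Multiplying $f$ by a positive constant and dividing the steps by it leaves (1) unchanged, so $L$ can be normalized freely.

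Sachs and Sachs (2011) developed a convergence theory for nonmonotone step size rules. It covers square-summable, non-summable steps when the gradient is bounded (their Corollary 1), and steps in a compact subinterval of $(0,2/L)$ (their Theorem 4 with $c=1$). In both cases (1) is eventually monotone and the mean is below $2/L$. We ask how far these rules can be improved if the nonmonotone behavior is allowed to persist.

Grapiglia and Sachs (2017, 2021) added complexity bounds to this theory. On $\mathcal F(L,\mu)$, Rotaru, Glineur and Patrinos (2024) found the exact worst case of $\min_{k\le N}\|\nabla f(x_k)\|^2$ for constant steps below $2/L$, and also analyzed variable steps in this range. Their bounds are at best of order $L\Delta/N$, however large $\kappa$ is. Methods with momentum reach $\sqrt{L\mu}\,\Delta/N$ up to logarithms, see Carmon et al. (2018). He and Jiang (2026) accelerate (1) for nonconvex functions, using a Lipschitz Hessian and steps that depend on observed gradients.

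For convex functions, long steps were studied by Grimmer (2024), and the exponent $\tau$ comes from the silver step sizes of Altschuler and Parrilo (2025a, 2025b). Ye and Liu (2026) and Liu and Ye (2026) showed that this exponent is optimal in the convex and strongly convex cases, and Jeong and Hong (2026) obtained optimality up to constants. These lower bounds decay faster than $1/N$, so they do not determine the rate on $\mathcal F(L,\mu)$.

We prove that, for every $\varepsilon>0$ and all $\kappa\ge1$,

$$\tfrac16\,\kappa^{1-\tau}\le A(\kappa)\le C_\varepsilon\,\kappa^{1-\tau+\varepsilon},\tag{2}$$

and that, for $N\ge9\kappa^\tau$,

$$\frac{c_\varepsilon}{N\kappa^{1-\tau+\varepsilon}}\le\inf_{\alpha_1,\ldots,\alpha_N>0}\ \sup_{f,\,x_0}\ \frac{\min_{0\le k\le N}\|\nabla f(x_k)\|^2}{L\Delta}\le\frac{24}{N\kappa^{1-\tau}}.\tag{3}$$

Here $f$ ranges over $\mathcal F(L,\mu)$, $\Delta>0$, and $c_\varepsilon,C_\varepsilon>0$ depend only on $\varepsilon$.

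Section 2 contains a convergence theorem for periodic rules. Section 3 applies it to rules with a large mean, and Section 4 treats $\mu=L$. In Section 5 we show that a larger mean permits exponential amplification. This leads to the upper bound in (2) in Section 6 and to the lower bound in (3) in Section 7.

## 2. General setting and a convergence theorem for periodic rules

In Sections 2 to 4 let $L=1$ and $\beta=\mu/(1+\mu)=1/(1+\kappa)$. For $f\in\mathcal F(1,\mu)$ put

$$g(x)=\nabla f(x),\qquad p(x)=x-g(x),\qquad a(x)=f(x)-\tfrac12\|g(x)\|^2.$$

Taylor's estimate gives $a(x)\ge f(p(x))\ge\inf f$.

A convex function $\tilde f$ with $\tilde L$-Lipschitz gradient satisfies

$$\tilde f(z)\ge\tilde f(y)+\langle\nabla\tilde f(y),z-y\rangle+\frac1{2\tilde L}\|\nabla\tilde f(z)-\nabla\tilde f(y)\|^2,$$

see Nesterov (2004, Theorem 2.1.5), whose proof applies in Hilbert space. Take $\tilde f=f+\frac\mu2\|\cdot\|^2$ and $\tilde L=1+\mu$, and substitute $z-y=p(z)-p(y)+g(z)-g(y)$. The result is

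$$Q(z,y):=a(z)-a(y)-\langle g(y),p(z)-p(y)\rangle+\tfrac\beta2\|p(z)-p(y)\|^2\ge0.$$

For real $r$ we define

$$\begin{aligned}\Phi_r(y,z)&=\|p(y)+rg(y)-p(z)\|^2-2rQ(z,y)\\&=2r\,(a(y)-a(z))+r^2\|g(y)\|^2+(1-\beta r)\|p(y)-p(z)\|^2.\end{aligned}\tag{4}$$

A finite block of steps has **index** $r\in[1,1/\beta)$ if, whenever it leads from $x$ to $y$ for some $f\in\mathcal F(1,\mu)$,

$$\Phi_r(y,z)\le\|x-p(z)\|^2\qquad\text{for all }z\in X.$$

The empty block has index $1$. This notion is a weakly convex analogue of the s-composable schedules of Grimmer, Shu and Wang (2024) and the primitive schedules of Zhang and Jiang (2024).

**Lemma 1** *Let $s\ge0$, and let a step $1+s$ followed by a block of index $r$ lead from $u$ to $y$. Then*

$$\Phi_r(y,z)\le\Phi_{-s}(u,z)\qquad\text{for all }z\in X,\tag{5}$$

*and*

$$\theta\,(a(y)-a(u))\le s^2\|g(u)\|^2-r^2\|g(y)\|^2,\qquad\theta=\frac{2(r-s+2\beta rs)}{2-\beta r+\beta s}.\tag{6}$$

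*Proof.* The block starts at $p(u)-sg(u)$, so (5) follows from the first line of (4) and $Q(z,u)\ge0$. Now add (5) for $z=u$, multiplied by $1+\beta s$, and (5) for $z=y$, multiplied by $1-\beta r$. By the second line of (4), the terms $\|p(y)-p(u)\|^2$ cancel and (6) remains. ∎

As in Sachs and Sachs (2011), the convergence theorem permits perturbed directions.

**Theorem 1** *Let $B$ be a block of $n-1$ steps with index $r$, let $0\le s<r$, and let $(\alpha_k)$ be the periodic repetition of $(1+s,B)$. Let $f\in\mathcal F(1,\mu)$ and*

$$x_k=x_{k-1}-\alpha_k(\nabla f(x_{k-1})+e_k),\qquad\sum_k\|e_k\|^2<\infty.$$

*Then $f(x_k)$ converges and $\sum_k\|\nabla f(x_k)\|^2<\infty$. If $s=0$ and all $e_k=0$, then*

$$\min_{0\le k\le N}\|\nabla f(x_k)\|^2\le\frac{4n\Delta}{rN}\qquad\text{for }N\ge n.\tag{7}$$

*Proof.* Since $\theta>0$, the function $W=\theta a+s^2\|g\|^2$ is bounded from below. Let $y_j$ be the result of one unperturbed period started at $x_{(j-1)n}$. By (6),

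$$W(y_j)\le W(x_{(j-1)n})-(r^2-s^2)\|g(y_j)\|^2.\tag{8}$$

Each step is a Lipschitz map, so the numbers $\delta_j=\|x_{jn}-y_j\|$ are square-summable. With constants independent of $j$,

$$W(x_{jn})-W(y_j)\le C(\|g(y_j)\|\delta_j+\delta_j^2)\le\tfrac12(r^2-s^2)\|g(y_j)\|^2+C'\delta_j^2.$$

Adding this to (8) and summing shows that $\|g(y_j)\|$, and hence $\|g(x_{jn})\|$, is square-summable. The estimate $\|g(x_k)\|\le(1+\alpha_k)\|g(x_{k-1})\|+\alpha_k\|e_k\|$ extends this to all iterates. Taylor's estimate then gives $\sum_k|f(x_k)-f(x_{k-1})|<\infty$.

If $s=0$, then $\theta\le2r$. Without perturbations, (8) gives $r^2\sum_{j\ge1}\|g(x_{jn})\|^2\le2r\Delta$. At least $N/(2n)$ indices $j\ge1$ satisfy $jn\le N$, which proves (7). ∎

## 3. Predetermined sequences with a large mean

Blocks of large index are obtained by doubling. In the limit $\beta=0$, the following recursion produces the silver step sizes of Altschuler and Parrilo (2025b).

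**Lemma 2** *Let $B$ have index $r$. Define $q>1$ by $q-1/q=2(1-\beta r)$, and put $s=r/q$. Then $(B,1+s,B)$ has index $qr$.*

*Proof.* The definition of $q$ gives

$$1-\beta r=\frac{q^2-1}{2q},\qquad1+\beta s=\frac{(q+1)^2}{2q^2},\qquad1-\beta qr=\frac{(q-1)^2}2,\qquad\theta=\frac{4r}{q^2+1}.$$

In particular $qr<1/\beta$. For $\omega=q(q-1)/(q+1)\in(0,q^2)$ we obtain

$$\omega(1+\beta s)=1-\beta r,\qquad\omega(1-\beta r)=1-\beta qr,\qquad r+\omega s=(q-\omega)r=\tfrac12(q^2-\omega)\theta.$$

Let the first copy of $B$ lead from $x$ to $u$, and the remaining steps from $u$ to $y$. The last three identities and (4) yield

$$\begin{aligned}\Phi_r(u,z)-\Phi_{qr}(y,z)={}&\omega\big[\Phi_{-s}(u,z)-\Phi_r(y,z)\big]\\&+(q^2-\omega)\big[s^2\|g(u)\|^2-r^2\|g(y)\|^2-\theta(a(y)-a(u))\big].\end{aligned}$$

Both brackets are nonnegative by Lemma 1. Hence $\Phi_{qr}(y,z)\le\Phi_r(u,z)\le\|x-p(z)\|^2$. ∎

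Starting with the empty block $B_0$ and $r_0=1$, we get blocks $B_{l+1}=(B_l,1+s_l,B_l)$ with indices $r_{l+1}=q_lr_l$. The block $B_l$ has $2^l-1$ steps.

**Theorem 2** *Let $m$ be the first index with $\beta r_m>1/2$. The periodic repetition of $(1,B_m)$ is admissible for $\mathcal F(1,\mu)$ and has mean at least $\kappa^{1-\tau}/6$. For $f\in\mathcal F(1,\mu)$ and $N\ge9\kappa^\tau$ it gives*

$$\min_{0\le k\le N}\|\nabla f(x_k)\|^2\le\frac{24\Delta}{N\kappa^{1-\tau}}.$$

*Proof.* We have

$$q_l=1-\beta r_l+\sqrt{1+(1-\beta r_l)^2}\ge(1+\sqrt2)(1-\beta r_l).$$

As long as $\beta r_l\le1/2$, we also have $q_l>3/2$. Thus $m$ exists and $\sum_{l<m}\beta r_l\le3/2$. Since $1-t\ge4^{-t}$ on $[0,1/2]$, it follows that $r_m\ge(1+\sqrt2)^m/8$. For $n=2^m$ this means $n\le(8r_m)^\tau$. From $\kappa/2<r_m<2\kappa$ we conclude

$$n\le(16\kappa)^\tau\le9\kappa^\tau,\qquad\frac{r_m}n\ge\frac{\kappa^{1-\tau}}{2^{1+2\tau}}\ge\frac{\kappa^{1-\tau}}6.$$

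The sum $T_l$ of the steps in $(1,B_l)$ satisfies $T_0=1$ and $T_{l+1}=2T_l+s_l$, while $r_{l+1}=2r_l(1-\beta r_l)+s_l$. Hence $T_m\ge r_m$, which gives the bound on the mean. The other claims follow from Theorem 1. ∎

## 4. Functions with a Lipschitz gradient

For $\mu=L$ we are in the function class of Theorem 4 in Sachs and Sachs (2011). Even there, the bound $2/L$ can be exceeded on average.

**Theorem 3** *Let $\mu=L=1$. Then $A(1)>2.13$. The supremum of the means of admissible sequences of period two equals $1+\sqrt5/2$ and is not attained.*

*Proof.* Let $\phi=(1+\sqrt5)/2$. For $\beta=1/2$, Lemma 2 gives

$$B_1=(\phi),\quad r_1=\phi,\qquad B_2=(\phi,\,2.338\ldots,\,\phi),\quad r_2=1.956\ldots.$$

By Theorem 1 the period $(2.95,B_2)$ is admissible, and its mean exceeds $2.13$. The periods $(1+s,\phi)$ with $0\le s<\phi$ are also admissible, and their means approach $1+\sqrt5/2$.

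Now let two steps $h\ge h'$ with $h+h'\ge2+\sqrt5$ alternate. If $h'\ge\phi$, then $(h-1)(h'-1)\ge1$. This is clear for $h'\ge2$, and otherwise follows from $t(\sqrt5-t)\ge1$ on $[1/\phi,1]$. So the method fails for $f(x)=x^2/2$.

If $h'<\phi$, then $h>1+\phi=3-1/(1+\phi)>3-1/(1+h')$. Hence some $t\in(0,1)$ satisfies $th=3-1/(1+th')$. Let $f'$ be odd, with $f'(x)=t\max\{0,\min\{x,2-x\}\}$ for $x\ge0$. Then $f\in\mathcal F(1,1)$. The step $h$ maps $1$ to $-2+1/(1+th')$, and the step $h'$ maps this point to $-1$. By symmetry we obtain a cycle of nonstationary points. ∎

## 5. Amplification by long steps

From now on let $L=2$, so that $\mu=2/\kappa$. We use a chain of convex functions, one for each selected long step, whose gradient turns between two selected steps. This device comes from the convex lower bounds, in particular Ye and Liu (2026), and Lemmas 3 to 6 should be regarded as variants of the tools of that literature. We prove them in the form needed here.

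Fix $\gamma\in(0,1/8]$ and put

$$K_\gamma=\gamma+\frac{1+\exp(\gamma^{-3})}\gamma,\qquad w(h)=2\gamma h+K_\gamma.$$

A **stage** is a finite list of positive steps $h_1,\ldots,h_n$ with $h_n>w(h_n)$. Its **gain** is

$$\frac{h_n-w(h_n)}{h_1+\cdots+h_{n-1}+w(h_n)}.\tag{9}$$

This expression increases with $h_n$.

**Lemma 3** *Let a stage with gain $G$ and a number $D>0$ be given. There are numbers $\lambda>0$, $\xi_*\ge0$, $D'\ge GD$ and a convex function $H:\mathbb R^2\to[0,\infty)$ with $1$-Lipschitz gradient such that:*

1. *$H(\xi,0)=0$ for $\xi\le0$, and $H(\xi_*,\zeta)=0$ for $\zeta\ge\lambda$.*
2. *If the stage is applied to $H$ from $(D,0)$, all iterates before the last step lie in $[0,\infty)\times[0,\lambda]$, and the last step ends at $(\xi_*,\lambda+D')$.*

*Proof.* The scaling $H\mapsto t^2H(\cdot/t)$ shows that it suffices to treat one value of $D$. Vector inequalities are understood componentwise. Let $c=(\gamma,0)$ and $\Gamma=\{c+d:\|d\|=1,\ d\ge0\}$, and let $P$ be the convex hull of $\Gamma\cup\{0\}$. The function

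$$\Psi(z)=\max_{v\in P}\big(\langle v,z\rangle-\tfrac12\|v\|^2\big)$$

is convex and nonnegative, and its gradient is the projection onto $P$. It vanishes if $\langle v,z\rangle\le0$ for all $v\in\Gamma$. Since $P$ lies in the unit disc about $c$,

$$\nabla\Psi(c+u)=c+u/\|u\|\qquad\text{for }u\ge0,\ \|u\|\ge1.$$

Set $u_n=(0,1)$ and, for $i=n-1,\ldots,1$,

$$d_i=\frac{u_{i+1}+h_ic}{\|u_{i+1}+h_ic\|},\qquad u_i=u_{i+1}+h_i(c+d_i).$$

Then $u_i\ge u_{i+1}\ge(0,1)$, and $u_i$ is a positive multiple of $d_i$. Therefore the step $h_i$ for $\Psi$ leads from $c+u_i$ to $c+u_{i+1}$. The last step leads from $(\gamma,1)$ to $(1-h_n)(\gamma,1)$.

Write $u_i=(\xi_i,\zeta_i)$ and $T_i=h_i+\cdots+h_{n-1}$. Then $\xi_1\le(1+\gamma)T_1$, $\zeta_i\le1+T_i$, and

$$\frac{\xi_i}{\zeta_i}=\frac{\xi_{i+1}+\gamma h_i}{\zeta_{i+1}}\ge\frac{\xi_{i+1}}{\zeta_{i+1}}+\frac{\gamma h_i}{1+T_{i+1}}.$$

Summation gives $\xi_i/\zeta_i\ge\gamma\ln(1+T_i)$. So the second component of $d_i$ is at most $\gamma^2$ whenever $T_i\ge\exp(\gamma^{-3})$. The other steps $h_i$, $i<n$, have total length below $\exp(\gamma^{-3})$. Hence

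$$\zeta_1\le1+\exp(\gamma^{-3})+\gamma^2T_1.\tag{10}$$

With $b=\gamma h_n+\zeta_1/\gamma$ define $H(\xi,\zeta)=\Psi(\xi-b,\zeta_1-\zeta)$ and

$$D=b+\gamma+\xi_1,\qquad\lambda=\zeta_1,\qquad\xi_*=b-\gamma(h_n-1),\qquad D'=h_n-1.$$

Assertion 2 follows from the trajectory just computed. Every $v=(v_1,v_2)\in\Gamma$ has $v_1\ge\gamma$ and $0\le v_2\le1$. Together with $\gamma b\ge\zeta_1$ and $\xi_*\le b$, this gives assertion 1. Finally, (10) yields

$$D\le(1+2\gamma)T_1+\gamma h_n+K_\gamma\le(1+2\gamma)(T_1+w(h_n)),$$

and $(h_n-1)/(1+2\gamma)\ge h_n-w(h_n)$. Thus $D'\ge GD$. ∎

Suppose that an initial part of the step sequence is split into $m\le\infty$ consecutive stages, and let $D_1>0$. Lemma 3, applied to stage $j$ and $D_j$, gives $H_j$, $\lambda_j$ and $D_{j+1}=D'$. With $\lambda_0=0$ we define

$$F(y)=\sum_{j=1}^mH_j(y_j-\lambda_{j-1},\,y_{j+1})\tag{11}$$

on $\mathbb R^{m+1}$, or on $\ell^2$ if $m=\infty$.

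**Lemma 4** *The function $F$ is convex and nonnegative, and has a $2$-Lipschitz gradient. Let $x_0=(D_1,0,0,\ldots)$. Then $F(x_0)\le D_1^2/2$. In iteration (1) for $F$, only term $j$ contributes to the gradient during stage $j$. The coordinate $y_{j+1}$ is at most $\lambda_j$ until the last step of that stage takes it to $\lambda_j+D_{j+1}$.*

*Proof.* Each term is nonnegative, so its gradient vanishes wherever the term does. By Lemma 3, every term vanishes at $y=0$, and term $j$ is therefore at most $(y_j^2+y_{j+1}^2)/2$. Thus the series converges. At $x_0$ only the first term can be nonzero, which gives the bound on $F(x_0)$. The terms with even $j$ act on disjoint pairs of coordinates, and so do those with odd $j$. Each of these two partial sums has a $1$-Lipschitz gradient.

The statement on the iterates follows by induction on the steps. During stage $j$, assertion 2 of Lemma 3 gives $y_j\ge\lambda_{j-1}$ and $y_{j+1}\le\lambda_j$ wherever the gradient is evaluated. For $i<j$, the first argument of $H_i$ stays at its final value $\xi_*$, and the second is at least $\lambda_i$. For $i>j$, the first argument is nonpositive and the second is zero. All these terms vanish by assertion 1. ∎

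It remains to choose the stages. The exponent $\tau$ enters through a scalar inequality that is familiar from the composition of convex schedules, see Grimmer, Shu and Wang (2024) and Zhang and Jiang (2024).

**Lemma 5** *If $x,y,V>0$ and $V=x+y+xy/V$, then $V^\tau\le x^\tau+y^\tau$.*

*Proof.* We may take $V=1$ and $x\le y$. Then $y=(1-x)/(1+x)$ and $0<x\le\sqrt2-1$. The function $x^\tau+y^\tau$ equals $1$ at both ends of $[0,\sqrt2-1]$. Its derivative has the sign of

$$E(x)=\ln\frac{x^{\tau-1}(1+x)}{y^{\tau-1}(1+y)},\qquad\text{where}\quad(1+x)E'(x)=2\tau-(1-\tau)\Big(\frac1x+\frac1y\Big).$$

The sum $1/x+1/y$ is decreasing, because $y'=-(1+y)/(1+x)$ and $(1+x)/x^2\ge(1+y)/y^2$. So $E$ first decreases and then possibly increases. Since $E(0+)=\infty$ and $E(\sqrt2-1)=0$, it changes sign at most once, from positive to negative. The minimum of $x^\tau+y^\tau$ is therefore attained at an endpoint. ∎

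**Lemma 6** *Let $w_1,\ldots,w_n>0$ and $s_1,\ldots,s_{n-1}\ge0$, and put $R(i,j)=\sum_{i<k\le j}w_k+\sum_{i<k<j}s_k$. For $S=\{i_1<\cdots<i_l\}\subset\{1,\ldots,n-1\}$ let*

$$U(S)=\frac{R(0,i_1)R(i_1,i_2)\cdots R(i_l,n)}{s_{i_1}\cdots s_{i_l}}\in(0,\infty],\qquad U(\emptyset)=R(0,n).$$

*Then $V:=\min_SU(S)$ satisfies $V^\tau\le\sum_kw_k^\tau$.*

*Proof.* We use induction on $n$, the case $n=1$ being trivial. For fixed weights, $V$ is a positive continuous function of $s\in[0,\infty)^{n-1}$. Considering the sets that contain $i$, and applying the induction hypothesis on both sides of $i$, we get $V\le C/s_i$ with $C$ independent of $s$. Hence $V$ attains its maximum, and it suffices to treat a maximizer $s$. Call $S$ *tight* if $U(S)=V$. A sufficiently small feasible change of $s$ cannot strictly increase $U(S)$ for all tight sets at once.

Suppose that an index $i$ with $s_i>0$ is inserted between neighbors $j<i<l$ of $S\cup\{0,n\}$. This multiplies $U(S)$ by

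$$\frac{xy}{s_i(x+y+s_i)},\qquad x=R(j,i),\quad y=R(i,l),$$

which is strictly increasing in $x$ and in $y$. Let $S$ and $S'$ be tight. Inserting the elements of $S'\setminus S$ one by one into $S\cap S'$ and into $S$ gives

$$U(S\cup S')\,U(S\cap S')\le U(S)\,U(S').$$

If $S$ and $S'$ were nonempty and disjoint, the first insertion would make this inequality strict, contradicting the definition of $V$. So the intersection of two nonempty tight sets is nonempty and tight.

Some nonempty set is tight, since otherwise we could increase $s_1$. Let $S_*$ be the intersection of all nonempty tight sets. The empty set is also tight, since otherwise we could decrease $s_i$ for some $i\in S_*$.

Suppose that $S_*$ contains distinct indices $i,j$, with $s_i\le s_j$. We can slightly decrease $s_i$ and increase $s_j$ so that their sum grows and their product falls. This increases $U$ on all tight sets, which is impossible. Thus $S_*=\{i\}$ for some $i$.

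With $x=R(0,i)$ and $y=R(i,n)$ we now have $V=x+y+s_i=xy/s_i$, so $V=x+y+xy/V$. Since $\{i\}$ is tight, $x$ and $y$ are the minima of the two subproblems on either side of $i$. Lemma 5 and the induction hypothesis complete the proof. ∎

We now count the steps above each threshold. Counts of this kind are also used by Jeong and Hong (2026).

**Theorem 4** *Let $0<\varepsilon\le1$, $\gamma=\varepsilon^{1/\tau}/8$, $\kappa\ge1$ and $J_0\ge1$. If the positive steps $\alpha_1,\ldots,\alpha_N$ satisfy*

$$\sum_{k=1}^N\min\{\alpha_k,\kappa\}>25K_\gamma\,\kappa^\varepsilon\,(N\kappa^{1-\tau}+J_0\kappa),\tag{12}$$

*then some initial part of them can be split into stages whose gains have product at least $2^{J_0}$.*

*Proof.* For $t>0$ put $J(t)=\#\{k:\alpha_k\ge t\}$ and

$$Z(t)=J_0\kappa^\tau+4K_\gamma N+\varepsilon\sum_{k=1}^N\min\{\alpha_k,t\}^\tau.$$

Suppose that $t^\tau J(t)<Z(t)$ on $(0,\kappa]$. Then $Z'(t)=\varepsilon\tau t^{\tau-1}J(t)\le\varepsilon Z(t)/t$ almost everywhere, so

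$$Z(\kappa)\le\kappa^\varepsilon Z(1)\le\kappa^\varepsilon(J_0\kappa^\tau+5K_\gamma N).$$

The left side of (12) equals $\int_0^\kappa J(t)\,dt\le Z(\kappa)\kappa^{1-\tau}/(1-\tau)$. Since $1-\tau>1/5$, this contradicts (12).

Hence some $t\in(0,\kappa]$ satisfies $t^\tau J\ge Z(t)$, where $J=J(t)$. In particular $J\ge J_0$. Since $J\le N$, we also have $t\ge t^\tau\ge4K_\gamma$, so $w(t)\le t/2$. Put $w_k=w(\min\{\alpha_k,t\})$ and $\Sigma=\sum_kw_k^\tau$. Subadditivity of the $\tau$-th power and $(8\gamma)^\tau=\varepsilon$ give

$$4^\tau\Sigma\le Z(t)\le t^\tau J.\tag{13}$$

Cut the sequence after each of the $J$ steps with $\alpha_k\ge t$, and discard what follows the last cut. In each of the $J$ segments, apply Lemma 6 with the weights $w_k$ and $s_k=\max\{\alpha_k-w_k,0\}$, and cut again after each element of a minimizing set. Such elements have $s_k>0$, so all resulting pieces are stages.

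Since $\alpha_k\le w_k+s_k$, a stage $\alpha_{i+1},\ldots,\alpha_j$ has gain at least $s_j/R(i,j)$ if it ends inside its segment. If it ends the segment, the monotonicity of (9) shows that its gain is at least $(t-w(t))/R(i,j)$. By Lemma 6, the gains in segment $l$ have product at least $\frac t2\Sigma_l^{-1/\tau}$, where $\Sigma_l$ is the sum of $w_k^\tau$ over the segment. As $\sum_l\Sigma_l\le\Sigma$, the arithmetic-geometric mean inequality and (13) bound the product of all gains from below by

$$\Big(\frac t2\Big(\frac J\Sigma\Big)^{1/\tau}\Big)^J\ge2^J\ge2^{J_0}.\qquad∎$$

## 6. An upper bound for the mean step size

Negative curvature limits the individual steps of an admissible sequence, and Theorem 4 then limits their mean.

**Theorem 5** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that $A(\kappa)\le C_\varepsilon\kappa^{1-\tau+\varepsilon}$ for all $\kappa\ge1$. A positive sequence whose mean exceeds $C_\varepsilon\kappa^{1-\tau+\varepsilon}/L$ already fails to be admissible on $X=\mathbb R$ or $X=\ell^2$.*

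*Proof.* We may assume $\varepsilon\le1$ and $L=2$. Let $(\alpha_k)$ be admissible on these two spaces.

We first show that $I=\{k:\alpha_k\ge5\kappa\}$ is finite. Otherwise, numbers $b_k\in(0,1]$ are well defined by

$$b_{k-1}=1\quad(k\in I),\qquad b_{k-1}=\frac{b_k}{1+\alpha_k/\kappa}\quad(k\notin I).$$

Put $x_0=0$ and $x_k=x_{k-1}+\alpha_kb_{k-1}$, so that $x_k\to\infty$. We define $f:\mathbb R\to\mathbb R$ with $f'(x_k)=-b_k$ as follows. On $(-\infty,0]$ let $f'$ be constant. For $k\notin I$ let $f'$ be affine on $[x_{k-1},x_k]$, where its slope is then $-1/\kappa$. For $k\in I$ let

$$f'(t)=\min\Big\{-1+\frac{t-x_{k-1}}\kappa,\ -b_k+\frac{x_k-t}\kappa\Big\}\qquad\text{on }[x_{k-1},x_k].$$

Then $f'$ is $1/\kappa$-Lipschitz, and $(x_k)$ satisfies (1).

A step $k\notin I$ lowers $f$ by $\kappa(b_k^2-b_{k-1}^2)/2$, so a run of such steps lowers it by at most $\kappa/2$. A step $k\in I$ raises $f$ by at least $\alpha_k^2/(4\kappa)-\alpha_k\ge\kappa$, and $f\ge f(x_{k-1})-\kappa$ on its interval. Hence $f$ is bounded from below and belongs to $\mathcal F(2,2/\kappa)$. But $f'(x_{k-1})=-1$ for all $k\in I$, contradicting admissibility.

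Thus the steps are bounded, and $\alpha_k\le5\min\{\alpha_k,\kappa\}$ for large $k$. With $\gamma$ as in Theorem 4, suppose that

$$\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\min\{\alpha_k,\kappa\}>25K_\gamma\kappa^{1-\tau+\varepsilon}.$$

Every tail of the sequence then has an initial part satisfying (12) with $J_0=1$. By repeated use of Theorem 4, the whole sequence splits into finite groups of stages, the gains in each group having product at least $2$. For the function (11) on $\ell^2$, the numbers $D_j$ are therefore unbounded. By Lemma 4, the last step of stage $j$ moves the iterate by at least $D_{j+1}$. Since the step sizes are bounded, the gradients along the iterates are unbounded, again a contradiction.

The theorem follows with $C_\varepsilon=250K_\gamma$. ∎

## 7. A lower bound for the gradient norms

Theorem 5 does not imply the lower bound in (3), because a divergent rule might still pass through a nearly stationary point. We therefore keep the iterates on a slope at all times. When the loss in function value becomes too large, Theorem 4 provides enough amplification to carry them onto a hill, from which they descend for all remaining steps.

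**Theorem 6** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. Let $0<\mu\le L$, $N\ge\kappa^\tau$ and $\alpha_1,\ldots,\alpha_N>0$. Then there are $f\in\mathcal F(L,\mu)$, on a space of dimension at most $N+2$, and $x_0$ with $\Delta>0$ such that*

$$\min_{0\le k\le N}\|\nabla f(x_k)\|^2\ge\frac{c_\varepsilon L\Delta}{N\kappa^{1-\tau+\varepsilon}}.$$

*Proof.* Let $L=2$, $\varepsilon\le1$, and take $\gamma$ as in Theorem 4. For $0\le i\le j\le N$ let $Y_{ij}$ be the set of partial sums of $\alpha_{i+1},\ldots,\alpha_j$, including $0$. Define $\chi_{ij}$ by $\chi_{ij}(0)=0$ and

$$\chi_{ij}'(t)=-1\quad(t\le0),\qquad\chi_{ij}'(t)=-1+\operatorname{dist}(t,Y_{ij})/\kappa\quad(t\ge0).$$

This derivative is $1/\kappa$-Lipschitz. Started at $0$, the steps $\alpha_{i+1},\ldots,\alpha_j$ visit the points of $Y_{ij}$, where the derivative is $-1$. Integrating the negative part of the derivative gives

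$$\inf\chi_{ij}\ge-\sum_{i<k\le j}\min\{\alpha_k,\kappa\}-\frac\kappa2.\tag{14}$$

Put $J_0=\log_2(4\kappa)$ and let $M$ be the right side of (12). We construct $f$ and $x_0$ with

$$\|\nabla f(x_k)\|\ge1\quad(0\le k\le N),\qquad\Delta\le M+\tfrac32\kappa+\tfrac12N.\tag{15}$$

If $\sum_{k\le N}\min\{\alpha_k,\kappa\}\le M$, we take $f=\chi_{0N}$ and $x_0=0$.

Otherwise let $n\le N$ be the first index at which the partial sum exceeds $M$. That partial sum is at most $M+\kappa$. Theorem 4, applied to the first $n$ steps, splits $\alpha_1,\ldots,\alpha_l$, for some $l\le n$, into $m$ stages whose gains have product at least $4\kappa$. Form the function $F$ in (11) with $D_1=\sqrt N$. Then $D:=D_{m+1}\ge4\kappa\sqrt N$.

Define the hill $\eta$ by $\eta(t)=0$ for $t\le0$ and

$$\eta'(t)=\frac{\min\{t,\,D-\kappa-t\}}\kappa\quad(0\le t\le D),\qquad\eta'(t)=\chi_{lN}'(t-D)\quad(t\ge D).$$

Its derivative is $1/\kappa$-Lipschitz. On $[0,D-\kappa]$ it rises to the height $(D-\kappa)^2/(4\kappa)\ge\frac94\kappa N$. It then loses $\kappa/2$ up to $D$ and, by (14), at most $N\kappa+\kappa/2$ afterwards. Hence $\eta\ge0$. Now set

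$$f(y_0,\ldots,y_{m+1})=\chi_{0n}(y_0)+F(y_1,\ldots,y_{m+1})+\eta(y_{m+1}-\lambda_m),\qquad x_0=(0,\sqrt N,0,\ldots,0).$$

As in Lemma 4, the terms form two groups, each acting on disjoint coordinates, with $\eta$ in the role of term $m+1$. So $\nabla f$ is $2$-Lipschitz. The only nonconvex terms act on different coordinates and have $1/\kappa$-Lipschitz derivatives. Moreover, $f(x_0)\le N/2$ and $\inf f\ge-M-\frac32\kappa$. Thus $f\in\mathcal F(2,2/\kappa)$, and the bound on $\Delta$ in (15) holds.

For $k\le n$, the partial derivative with respect to $y_0$ at $x_k$ is $-1$. By Lemma 4, the term $\eta$ is inactive before step $l$, and this step takes its argument to $D$. From then on $y_{m+1}$ increases, all terms of $F$ vanish by assertion 1 of Lemma 3, and the partial derivative with respect to $y_{m+1}$ is $-1$ at $x_l,\ldots,x_N$. Since $l\le n$, this proves (15).

Finally, $N\ge\kappa^\tau$ gives $\kappa\le N\kappa^{1-\tau}$. Therefore

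$$\Delta\le N\kappa^{1-\tau}\big(2+25K_\gamma\kappa^\varepsilon(3+\log_2\kappa)\big)\le C\,N\kappa^{1-\tau+2\varepsilon},$$

where $C$ depends only on $\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

## 8. Conclusions

For steepest descent on $\mathcal F(L,\mu)$, positive predetermined steps that remain nonmonotone improve both the mean step size and, for $N\ge9\kappa^\tau$, the worst-case bound on the smallest squared gradient norm by the factor $\kappa^{0.2135\ldots+o(1)}$. This exponent cannot be increased. In particular, such rules do not reach the factor $\kappa^{1/2}$ that momentum provides up to logarithms.

We have not determined whether the factor $\kappa^\varepsilon$ in (2) and (3) can be removed, nor the exact value of $A(1)$. The examples use spaces of large or infinite dimension, and they do not cover adaptive or negative step sizes.
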